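\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}

\title{Distributed Decision in Nearly Linear Time over Static Unknown\\ Nonreciprocal Channels with Propagation Delays and Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $N$ power-limited sensors sharing one discrete-time radio channel. Each sensor receives a noisy sum of its neighbors' signals, through static integer delays and static complex gains above a hearing threshold. The nodes are full duplex, and have a common sample clock and private randomness. They have no identifiers and no knowledge of the network. We construct one node program with the following property. On every quasi-strongly connected digraph, all nodes learn the $b$-bit measurements of the root component, with high probability, within $O(M\log^7M)$ samples. Here $M=Nb+D+\tau+a_{\max}$, where $D$ is the time a signal needs to cross the network, $\tau$ is the largest link delay and $a_{\max}$ is the largest gain. Every node can then take the decision that a fusion center would take on those data. If the digraph is strongly connected, the gains are bounded, $\tau\le D$ and $b\ge2\lceil\log_2N\rceil$, this time is optimal for the task up to logarithmic factors, on each individual network and even against protocols that know the network. We also show that linear time-invariant coupling needs time exponential in $N$ on a line whose backward and forward gains differ by any fixed ratio.
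\end{abstract}

\section{Introduction and Motivations}

A sensor network with no fusion center should ideally reach the same decision as a network that has one, without anyone first measuring its channels or scheduling its transmissions. Scutari, Barbarossa and Pescosolido \cite{SBP} pursued this goal with linearly coupled integrators, driven by the sum of the signals that arrive at each antenna. They allowed unequal propagation delays and nonreciprocal nonnegative gains, and showed that the state derivatives agree if and only if the digraph is quasi-strongly connected. The ratio of two runs of their system is
\begin{equation}\label{ratio}
\frac{\sum_i\gamma_ic_i\,g_i(y_i)}{\sum_i\gamma_ic_i},
\end{equation}
where $y_i$ is the measurement of node $i$, $c_i$ and $g_i$ are chosen by the designer, and $\boldsymbol\gamma$ is a left null vector of the Laplacian. The delays have disappeared from (\ref{ratio}), but the channels have not. The companion papers \cite{SBPJ,SB} remove $\boldsymbol\gamma$ by additional calibration runs. These results are asymptotic. They do not say how long a globally optimal decision must take when the receivers are noisy and the transmit power is bounded.

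Later work addresses parts of this question. Noncoherent over-the-air iterations \cite{Michelusi,Deng} dispense with phase alignment by conveying values through signal energy. Hendrickx and Tsitsiklis \cite{HT} showed that deterministic anonymous nodes with broadcast links cannot, in general, compute an average on a digraph. In radio networks where simultaneous packets collide, all data can be exchanged in a nearly linear number of rounds if the packets are arbitrarily long \cite{CGR} or the links are symmetric \cite{CGL}. With short packets and directed links, the worst case is quadratic \cite{CGL}. Superposition over a finite field is exploited in \cite{CHLM}. Coding theorems for general Gaussian networks \cite{ADT,NNC} concern rates in the limit of long blocks, where latency and the cost of learning the network are not counted.

One would like a single protocol that knows nothing about the network and is nevertheless almost as fast as one designed for it. Nonreciprocity is the central obstacle: a node does not know who hears it, and an acknowledgment may have to travel around the whole network. Our contributions, in the model of Section~\ref{model}, are the following.
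i) We give a protocol that delivers the measurements of the root component to all nodes, in time nearly linear in $Nb+D+\tau+a_{\max}$. The data volume and the delays enter as a sum, and the gains may have arbitrary phases.
ii) Under the conditions stated in the abstract, we show that no protocol for this task is faster by more than logarithmic factors on any network.
iii) We prove an exponential lower bound, on a nonreciprocal line, for all linear time-invariant protocols, including the sampled version of the system in \cite{SBP}.
To our knowledge, no nearly linear bound was previously known for unknown directed networks of this kind, even with unit delays.

Several ingredients come from earlier work. Scaglione and Hong \cite{SH} treated a flood of relayed pulses as a multipath channel. Subtracting the known signals of downstream relays is used in \cite{XK}, and leader election by flooded pulses in \cite{GH}. Sampling nodes to hit long paths is due to \cite{UY}, and sweeping a transmission probability geometrically to \cite{BGI}. The new part is a hierarchy, built from the top down, which lets a directed network use echo subtraction for all its sources while consulting a leader only polylogarithmically many times.

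\section{Reaching a Global Decision over the Air}\label{model}

\subsection{The Channel}

At time $t=0,1,\dots$, node $i\in\{1,\dots,N\}$, $N\ge2$, transmits a complex sample $x_i[t]$ and receives
\begin{equation}\label{channel}
r_i[t]=\sum_{j\in\mathcal N_i}a_{ij}\,x_j[t-\tau_{ij}]+w_i[t],
\end{equation}
where $i\notin\mathcal N_i$ and $x_j[t]=0$ for $t<0$. We assume the following.
\begin{itemize}
\item[\textbf{a1)}] The gains $a_{ij}\in\mathbb C$ and the integer delays $\tau_{ij}\ge1$ are constant. For $j\in\mathcal N_i$ we have $|a_{ij}|\ge1$. As in \cite{SBP}, links below the hearing threshold are regarded as absent.
\item[\textbf{a2)}] The $w_i[t]$ are independent $\mathcal{CN}(0,1)$ variables. For a given $P>0$, every node satisfies $\sum_{t<T}|x_i[t]|^2\le PT$ for all $T$.
\item[\textbf{a3)}] All nodes start at $t=0$ and can listen while transmitting. The sample $x_i[t]$ depends only on the $b$-bit measurement $y_i$, on private randomness, and on $r_i[0],\dots,r_i[t]$.
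\end{itemize}

Let $\mathscr G$ be the digraph with a link $j\to i$ for each $j\in\mathcal N_i$. Its \emph{root component} $\cR$ is the set of nodes that have a directed path to every node. The digraph is quasi-strongly connected (QSC) if $\cR\ne\emptyset$, and strongly connected (SC) if $\cR$ contains all nodes. No link enters $\cR$ from outside. Let $D$ be the maximum, over $j\in\cR$ and all $i$, of the least total delay of a path from $j$ to $i$. Set
\[
\tau=\max\tau_{ij},\qquad a_{\max}=\max|a_{ij}|,\qquad M_0=Nb+D+\tau+a_{\max}.
\]

\subsection{Decisions Achievable Without a Fusion Center}

If $j\notin\cR$, there is a node whose observations do not depend on $y_j$. A statistic computed by all nodes can therefore involve only the measurements in $\cR$, and QSC is necessary for computing any nonconstant statistic. We ask for all of these measurements.

\begin{definition}
The network holds a \emph{complete decision} at time $T$ if every node, using its samples received before $T$, outputs the multiset $\{y_j:j\in\cR\}$.
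\end{definition}

A measurement may include the position or the noise level of its sensor. A complete decision then allows each node to evaluate any estimator or test, including those for spatially correlated noise.

\subsection{Linear Time-Invariant Coupling}

We call a protocol \emph{linear time-invariant} (LTI) if
\begin{equation}\label{lti}
x_i[t]=\sum_{s=0}^{t}f_i[s]\,r_i[t-s]+u_i[t;y_i],
\end{equation}
where the filters $f_i$ do not depend on the data and each $u_i$ is a deterministic waveform selected by $y_i$. The filters may be unstable, and both $f_i$ and $u_i$ may be designed with full knowledge of the network. An example is the system of \cite{SBP}, sampled with step $T_s$ and coupling gain $\kappa$:
\[
x_i[t+1]=x_i[t]+T_s\Big(g_i(y_i)+\frac{\kappa}{c_i}\Big(r_i[t]-x_i[t]\sum_{j\in\mathcal N_i}a_{ij}\Big)\Big).
\]

\section{Necessary and Sufficient Time for a Complete Decision}

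Our main result shows that the necessary condition QSC is also sufficient, and that nearly linear time is enough.

\begin{theorem}\label{upper}
For each $P>0$ there are a constant $C$ and a randomized node program, the same for all nodes and all networks, with the following property. Assume \textbf{a1}--\textbf{a3} and let $\mathscr G$ be QSC. For all measurements and every $M\ge M_0$, with probability at least $1-M^{-2}$ the network holds a complete decision at every time
\[
T\ge C\,M\log^7M .
\]
The program is not given $N$, $M$, the digraph, the gains or the delays.
\end{theorem}

\begin{corollary}\label{ml}
Assume \textbf{a1}--\textbf{a3} and let $\mathscr G$ be SC. Suppose that node $i$ holds real numbers $g_i\in[-1,1]$ and $c_i\in[1,c_{\max}]$, with $c_{\max}$ fixed. Given $\varepsilon\in(0,1/2)$, all nodes obtain $\sum_ic_ig_i/\sum_ic_i$ to within $\varepsilon$ in time $O(M\log^7M)$, with probability at least $1-M^{-2}$, where $M=O(N\log(1/\varepsilon)+D+\tau+a_{\max})$.
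\end{corollary}

Indeed, it suffices to round each $g_i$ and $\ln c_i$ to within $\varepsilon/5$ and to apply Theorem~\ref{upper}. The result is (\ref{ratio}) without the channel weights $\gamma_i$.

In the two lower bounds, the power constraint is needed only in expectation.

\begin{theorem}\label{lower}
Fix any SC network satisfying \textbf{a1}--\textbf{a3}, and let $b\ge2\lceil\log_2N\rceil$. Suppose that a protocol, possibly designed for this network, holds a complete decision at time $T$ with probability at least $2/3$ for all measurements. Then
\[
T>D\qquad\text{and}\qquad T\ge\frac{(N-1)b/3-1}{\log_2(1+N^2a_{\max}^2P)} .
\]
\end{theorem}

\begin{theorem}\label{linear}
Consider the line of $N\ge4$ nodes with unit delays, $a_{i+1,i}=1$ and $a_{i,i+1}=\varrho>1$. Take two measurement vectors that differ only in $y_1$. Suppose that an LTI protocol satisfies $\sum_{t<T}\E|x_i[t]|^2\le PT$ for all $i$ under both vectors. Then the two laws of $(r_N[0],\dots,r_N[T-1])$ are at total variation distance at most
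\[
4PT^{3/2}\varrho^{\,3-N}.
\]
In particular, node $N$ can tell the vectors apart with both error probabilities at most $1/3$ only if $T\ge(\varrho^{N-3}/(12P))^{2/3}$.
\end{theorem}

\noindent\textbf{Remark 1: Cost of not knowing the network.}
If the delays obey the triangle inequality, then $\tau\le D$. When this holds, $P$ and $a_{\max}$ are fixed, $\mathscr G$ is SC and $b\ge2\lceil\log_2N\rceil$, Theorems~\ref{upper} and~\ref{lower} differ by a factor $O(\log^8(Nb+D))$. Identifiers, channel knowledge and central scheduling can together save no more than this factor.\smallskip

\noindent\textbf{Remark 2: Cost of linear coupling.}
Theorem~\ref{linear} allows any processing of the received samples, and weights $c_i$ chosen with exact knowledge of $\boldsymbol\gamma$. Removing the bias from (\ref{ratio}) therefore cannot avoid the exponential time. On the line, time-invariant filters strong enough to carry data in the weak direction amplify noise exponentially in the strong one.\smallskip

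\noindent\textbf{Remark 3: Why data volume and latency add.}
When nodes relay the symbols of one source with fixed timing, each receiver sees a fixed impulse response. Everything after the first arrival is an echo of symbols that it has already decoded. Thus $k$ sources can each send $W$ symbols over $h$ hops in time about $k(W+h)$, plus the propagation delay. Our hierarchy has about $N/2^m$ sources at level $m$. Each sends about $2^m$ measurements, on average, over about $2^m$ hops, so the cost of every level is nearly linear.

\section{Proof of Theorem \ref{upper}}

\subsection{Epochs and Blocks}

The program runs epochs $\ell=1,2,\dots$, each from scratch. A node displays the output of its last completed epoch. In epoch $\ell$ it uses
\[
M=2^\ell,\qquad q=C_0\ell,\qquad Q=8qM,\qquad H=65q^4M,
\]
where $C_0$ is a large absolute integer. We show that the epoch has a fixed length $O(M\ell^7)$, and that it fails with probability at most $M^{-2}/2$ when $M\ge M_0$. Summing the lengths of the earlier epochs and the failure probabilities of the later ones then gives the theorem.

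For each \emph{level} $m=0,\dots,\ell$ put
\[
K_m=2Q/2^m,\qquad F_m=2q^2K_m,\qquad W_m=q2^{m+1}.
\]
These will be a number of channels, a pulse length and a number of bits. They satisfy
\begin{equation}\label{budget}
M+W_mF_m=M+64q^4M\le H .
\end{equation}
Let $d_m(v,i)$ be the directed distance from $v$ to $i$ when each link has length equal to its delay plus $F_m$. The distance from a set is the minimum over its members. It is infinite if there is no path.

An epoch is a fixed sequence of \emph{blocks} of $7H$ samples. Each block is preceded by $C_PH$ silent samples, where $C_P\ge1$ depends only on $P$. In the analysis we assume $M\ge M_0$. Then $\tau\le H$, so no earlier signal is present when a block starts. Times below are measured from the start of the block.

Call an event \emph{negligible} if its probability is at most $2^{-q/2}$ times a fixed polynomial in $Mq$. We will discard only polynomially many such events. For $C_0$ large, their total probability is at most $M^{-2}/2$.

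\subsection{Channels That Survive Arbitrary Delays}

Fix a level, and write $K,F,W$ for $K_m,F_m,W_m$. Let $k=qK$. Let $p$ be the $q$-fold convolution of the uniform distribution on $\{0,\dots,2k-1\}$. It is supported in $[0,F)$, so $\|p\|_2^2\ge1/F$. For each \emph{band} $u=0,\dots,k-1$ define the pulse
\[
\varphi_u[s]=e^{2\pi\mathrm i us/k}\,p[s]/\|p\|_2,
\]
and put $\rho_{uv}[n]=\sum_s\varphi_v[s+n]\overline{\varphi_u[s]}$. Then $\rho_{uu}[0]=1$, $\rho_{uu}[n]=0$ for $|n|\ge F$, and $|\rho_{uu}[n]|$ does not depend on $u$. Moreover,
\begin{equation}\label{leak}
|\rho_{uv}[n]|\le F\,2^{-q}\qquad\text{for all $n$ and all $u\ne v$.}
\end{equation}
To see this, note that $|\hat p(\omega)|=|\sin(k\omega)/(2k\sin(\omega/2))|^q$ is at most $1$, and is at most $2^{-q}$ for $\pi/k\le|\omega|\le\pi$. Every frequency is at circular distance at least $\pi/k$ from one of the two band centers, so Parseval's identity gives (\ref{leak}).

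Group the bands into $K$ \emph{channels} of $q$ bands each. To send the \emph{burst} $\boldsymbol\xi\in\mathbb C^q$ on a channel at time $T$, a node adds $\sum_u\xi_u\varphi_u[t-T]$ to its signal, where $u$ runs over the bands of that channel. For each channel, node $i$ computes the matched filter vector
\begin{equation}\label{mf}
\Big(\sum_{s=0}^{F-1}r_i[t+s]\,\overline{\varphi_u[s]}\Big)_u\in\mathbb C^q ,
\end{equation}
which is available at time $t+F-1$. Its noise part is Gaussian, with covariance at most $2\mathbf I$ by (\ref{leak}). We will use the Chernoff bound
\begin{equation}\label{chi}
\Pr\{\|\bzeta\|^2>4q\}\le2^qe^{-2q}\le 2^{-q},\qquad \bzeta\sim\mathcal{CN}(0,\mathbf I_q).
\end{equation}
Finally, put $S=100\sqrt q$.

\subsection{Waves and Streams}

A \emph{wave} of level $m$ and horizon $h\le4H$ occupies one block and runs on all $K$ channels at once. We describe one channel. It has a set $\mathcal S$ of sources, possibly empty, fixed before the block. Let $\bz_i[t]$ be the vector (\ref{mf}) divided by $S\sqrt W$.
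\begin{itemize}
\item A source $i$ \emph{fires} at time $T_i=0$.
\item Any other node $i$ looks for the first $t_i\in[0,5H]$ with $\|\bz_i[t_i]\|\ge1/2$. It fires at $T_i=t_i+2F$, provided that $t_i$ exists and $T_i\le h$.
\item On firing, node $i$ draws a fresh \emph{signature} $\bzeta_i\sim\mathcal{CN}(0,\mathbf I_q)$ and sends the burst $S\sqrt W\bzeta_i$. If $\|\bzeta_i\|^2>4q$, it stays mute instead.
\end{itemize}
Let $\mathbf R[n]$ be the diagonal matrix of the $\rho_{uu}[n]$ for this channel. For every integer $t$ define
\begin{equation}\label{response}
\bc_i[t]=\sum_{j\in\mathcal N_i:\ j\text{ fires}}a_{ij}\,\mathbf R[t-T_j-\tau_{ij}]\,\bzeta_j .
\end{equation}

\begin{lemma}\label{wave}
Outside a negligible event, the following hold on every channel.
\begin{enumerate}
\item[(i)] Every node $i$ with $d_m(\mathcal S,i)\le h/2$ fires.
\item[(ii)] Every node $i$ that fires has $d_m(\mathcal S,i)\le h$.
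\item[(iii)] If $i\notin\mathcal S$ fires, then $\|\bc_i[t_i]\|\ge9/20$, and $\bc_i[t]=0$ for all $t\le t_i-F$.
\end{enumerate}
\end{lemma}

\begin{proof}
By (\ref{chi}) we may assume that no node stays mute. Then $\bz_i[t]-\bc_i[t]$ consists of noise and of leakage between bands. The number of pulses, their amplitudes and the gains are polynomial in $Mq$. By (\ref{leak}), the leakage thus has norm at most $1/(50W)$ when $C_0$ is large. Outside a negligible event, the noise has norm at most $\sqrt{8q}/S<3/100$. Hence
\begin{equation}\label{disturb}
\|\bz_i[t]-\bc_i[t]\|\le1/20\qquad\text{for all $i$ and } 0\le t\le 5H .
\end{equation}

We next rule out destructive interference. We claim that, outside a negligible event,
\begin{equation}\label{nocancel}
\|\bc_i[T_j+\tau_{ij}]\|>1\qquad\text{whenever $j\in\mathcal N_i$ fires.}
\end{equation}
This needs an argument, because later firing times depend on earlier signatures. The function $\psi(\bz)=\min\{1,\|\bz\|^{2-2q}\}$ is superharmonic on $\mathbb C^q=\mathbb R^{2q}$. Therefore $\E\psi(\bz+\sigma\bzeta)\le\psi(\bz)$ for all $\sigma\ge0$. If $\sigma\ge1$, the density of $\sigma\bzeta$ is at most $\pi^{-q}$. The ball of radius $2$ has volume $(4\pi)^q/q!$, so in this case
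\begin{equation}\label{psi}
\E\psi(\bz+\sigma\bzeta)\le 4^q/q!+2^{2-2q}\qquad\text{for all }\bz .
\end{equation}

Fix $i$, $j\in\mathcal N_i$ and $T$, and put $t=T+\tau_{ij}$. Reveal the execution in time order, drawing simultaneous signatures one at a time. Each draw adds at most one term to $\bc_i[t]$. The diagonal entries of $\mathbf R[n]$ have equal modulus. Given the past, the added term is thus distributed as $\sigma\bzeta$ for some $\sigma$ that is already determined. It follows that $\psi$ of the partial sum is a supermartingale. The event $T_j=T$ is decided before $\bzeta_j$ is drawn, and on this event the term of $j$ has $\sigma=|a_{ij}|\ge1$. Consequently $\Pr\{T_j=T,\ \|\bc_i[t]\|\le1\}$ is at most the right side of (\ref{psi}). A union bound proves (\ref{nocancel}).

Let $i\notin\mathcal S$. By (\ref{disturb}) and (\ref{nocancel}), if any $j\in\mathcal N_i$ fires, then $t_i$ exists and
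\begin{equation}\label{first}
t_i\le T_j+\tau_{ij}.
\end{equation}
Thus $t_i+2F\le T_j+2(\tau_{ij}+F)$, and induction along a shortest path gives (i).

If $i$ fires, then (\ref{disturb}) gives $\|\bc_i[t_i]\|\ge9/20$. Some term of (\ref{response}) is therefore nonzero at $t_i$. So $T_j+\tau_{ij}<t_i+F$ for some firing $j\in\mathcal N_i$, that is, $T_i>T_j+\tau_{ij}+F$. Tracing back to a source gives (ii). The rest of (iii) follows from (\ref{first}), since $\mathbf R[n]=0$ for $n\le-F$.
\end{proof}

A \emph{stream} of level $m$ occupies two blocks. Each channel has at most one source, which holds bits $\beta_0,\dots,\beta_{W-1}\in\{0,1\}$ fixed beforehand. The first block is a wave of horizon $4H$. In the second block, each node $i$ that fired and was not mute sends the burst $\hat\beta_{i,n}S\bzeta_i$ at time $T_i+nF$, for $0\le n<W$. It reuses its firing time and signature from the wave. The source takes $\hat\beta_{i,n}=\beta_n$. For any other node, let $\bz_i'[t]$ be the vector (\ref{mf}) in the second block, divided by $S$. The node sets $\hat\beta_{i,n}=1$ if
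\begin{equation}\label{dfe}
\Big\|\bz_i'[t_i+nF]-\sum_{s=1}^{n}\hat\beta_{i,n-s}\,\bz_i[t_i+sF]\Big\|\ge\frac14,
\end{equation}
and $\hat\beta_{i,n}=0$ otherwise. This decision is available before time $T_i+nF$.

\begin{lemma}\label{stream}
Outside a negligible event, on every channel with a source $v$, every node $i$ with $d_m(v,i)\le2H$ decodes all $W$ bits correctly.
\end{lemma}

\begin{proof}
These nodes fire, by Lemma~\ref{wave}(i). For fixed $i$, $t\le4H$ and $n<W$, consider
\[
\sum_{s=1}^n\beta_{n-s}\big(\bz_i[t+sF]-\bc_i[t+sF]\big).
\]
Its leakage part has norm at most $1/50$. Its noise terms come from disjoint windows and are independent of the bits, so their sum has covariance at most $2\mathbf I/S^2$. Outside a negligible event, the whole expression thus has norm at most $1/20$ for all $i,t,n$. In particular this holds at $t=t_i$. As in (\ref{disturb}), the noise and leakage in every $\bz_i'[t]$ also have total norm at most $1/20$.

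We use induction on the time at which a decision is made. Every burst that contributes to $\bz'_i[t_i+nF]$ was decided earlier, and is therefore correct. Up to an error of norm $1/20$, this vector equals
\[
\sum_{n'=0}^{W-1}\beta_{n'}\,\bc_i[t_i+(n-n')F].
\]
The terms with $n'>n$ vanish, by Lemma~\ref{wave}(iii). The vector inside the norm in (\ref{dfe}) is therefore within $1/10$ of $\beta_n\bc_i[t_i]$. Its norm is at most $1/10$ if $\beta_n=0$, and at least $7/20$ if $\beta_n=1$.
\end{proof}

We now check the power constraint. The pulses of one node in one band do not overlap in time. By (\ref{leak}), the Gram matrix of all its pulses in a block is at most $2\mathbf I$. Its energy in the block is thus at most $2KWS^2\cdot4q=O(H)$. This holds in every execution, even if $M<M_0$. The silence before the block ensures \textbf{a2} once $C_P$ is large enough.

\subsection{Organizing the Network}

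A \emph{word} is a string of $2q$ bits, so one channel of a level-$m$ stream carries $2^m$ words. A least-delay path has fewer than $N\le W_\ell$ links. Hence (\ref{budget}) gives
\begin{equation}\label{global}
d_\ell(v,i)\le H\qquad\text{for all $v\in\cR$ and all $i$.}
\end{equation}
A node that meets an overflow or an inconsistency drops the affected data and keeps to the schedule. Outside the negligible events, this will not happen.\medskip

\noindent\textbf{Step 1: Choosing a leader.}
Every node draws a $q$-bit \emph{tag}. Outside a negligible event the tags are distinct. This step uses one channel of level-$\ell$ waves with horizon $2H$. By Lemma~\ref{wave} and (\ref{global}), a wave with a source in $\cR$ makes every node fire. A wave with no source in $\cR$ makes no node of $\cR$ fire.

Initially all nodes are candidates. For each tag position in turn, the candidates with a $1$ there start a wave, and the candidates with a $0$ withdraw if they fire. Exactly one node $o$ of $\cR$ survives, the one with the largest tag in $\cR$.

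Next, for each position and each bit value, the survivors with that value in that position start a wave. Afterwards, a survivor withdraws if it fired in a wave of which it was not a source. Node $o$ does not withdraw. Every other survivor does, because its tag differs from that of $o$. So $o$ is the unique leader.

By Lemma~\ref{stream} and (\ref{global}), the leader can now \emph{broadcast} $K_\ell2^\ell=2Q$ words to all nodes with one stream. It first broadcasts its tag.\medskip

\noindent\textbf{Step 2: Drawing ranks.}
Each node independently draws a rank in $\{0,\dots,\ell\}$, which is at least $m$ with probability $2^{-m}$. Let $U_m$ be the set of nodes of rank $m$ in $\cR\setminus\{o\}$. Put $V_m=\{o\}\cup U_m\cup\dots\cup U_\ell$, so that $V_{\ell+1}=\{o\}$ and $V_0=\cR$. Outside a negligible event, for all $m$,
\begin{equation}\label{ranks}
|U_m|\le Q/2^m,\qquad\text{and every $v\in U_m$ has $d_m(v,p)\le H$ for some $p\in V_{m+1}$.}
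\end{equation}
The first claim follows from the Chernoff bound $\Pr\{X\ge x\}\le2^{-x}$, valid for a sum $X$ of independent indicators and $x\ge6\E X$.

For the second, fix a least-delay path from $v$ to $o$, chosen independently of the ranks. It lies in $\cR$. If it has at most $W_m$ links, take $p=o$. This is always the case for $m=\ell$. Otherwise, one of the first $W_m$ nodes after $v$ has rank above $m$, except with probability $(1-2^{-m-1})^{W_m}\le e^{-q}$. In both cases $d_m(v,p)\le D+W_mF_m\le H$.

We say that \emph{the tree is known on $V_m$} if all nodes know the tags of $V_m$, the ranks of $V_m\setminus\{o\}$, and, for each $v\in U_{m'}$ with $m'\ge m$, a \emph{parent} $p(v)\in V_{m'+1}$ such that $d_{m'}(v,p(v))\le2H$. After Step 1, the tree is known on $V_{\ell+1}$.\medskip

\noindent\textbf{Step 3: Collecting along a known tree.}
Suppose that the tree is known on $V_m$ and that the nodes of $V_m$ hold at most $Q$ words in total. We claim that $O(\ell)$ streams bring these words to the leader.

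Assume first that everyone knows how many words each node holds. For $m'=m,\dots,\ell$ in turn, each $v\in U_{m'}$ sends all its current words to its parent, in one level-$m'$ stream. A node with $n_v$ words needs $\lceil n_v/2^{m'}\rceil$ channels. The total number of channels needed is at most
\[
Q/2^{m'}+|U_{m'}|\le K_{m'} .
\]
All nodes can compute the numbers $n_v$, so they can allot disjoint channels in the order of the tags. Lemma~\ref{stream} guarantees delivery. At the end the leader has all the words, in a known order.

If the counts are not known, first collect them in this way, as one word per node, and let the leader broadcast them.\medskip

\noindent\textbf{Step 4: Extending the tree from $V_{m+1}$ to $V_m$.}
We do this for $m=\ell,\dots,0$. First the nodes of $U_m$ make themselves heard, and then each receives one parent.

\emph{Discovery.} Repeat the following trial $q$ times, using level-$m$ waves. Every node of rank $m$, other than the leader, picks one of the $K_m$ channels at random. On that channel it starts a \emph{presence} wave of horizon $2H$. Then $2q$ waves of horizon $4H$ follow, one for each tag position and bit value. The node is a source in those that match its tag. A node $p\in V_{m+1}$ examines each channel on which it fired in the presence wave. If it fired in exactly one of the two waves for every position, it records the tag that these waves spell.

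Every record is correct. If $p$ fired in the presence wave, then some source $v$ on that channel has $d_m(v,p)\le2H$, by Lemma~\ref{wave}(ii). Since $v$ reaches $\cR$, we have $v\in U_m$. By Lemma~\ref{wave}(i), $p$ fires in all the waves that match the tag of $v$. So this is the only tag it can record on that channel.

Every $v\in U_m$ is recorded by some node. Since $K_m\ge2|U_m|$, in each trial $v$ is the only node of $U_m$ on its channel with probability at least $1/2$. Outside a negligible event this occurs in some trial. In that trial the node $p$ of (\ref{ranks}) records $v$.

\emph{Assignment.} Let $\mu_v\in[1,M]$ be the number of nodes that recorded $v$. The sum of the $\mu_v$ may be quadratic in $N$, so the records must be thinned. Perform rounds $s=0,\dots,\ell$. In round $s$, each $p\in V_{m+1}$ considers every $v$ that it recorded and that has no parent yet. Independently, with probability $2^{s-\ell}$, it forms the word consisting of the tags of $v$ and $p$. These words are collected by Step 3. For each reported $v$, the leader selects one reporter as its parent, and it broadcasts these choices.

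We claim that, before round $s$, every $v$ without a parent has $\mu_v\le q2^{\ell-s}$. This holds for $s=0$. A node with $\mu_v>q2^{\ell-s-1}$ goes unreported in round $s$ with probability at most $e^{-q/2}$, so the claim persists outside a negligible event. The expected number of words in a round is therefore at most $qN\le Q/8$. By the Chernoff bound, the actual number exceeds $Q$ only on a negligible event, so Step 3 applies. In round $\ell$ all remaining records are reported. The tree is now known on $V_m$.\medskip

\noindent\textbf{Step 5: Exchanging the measurements.}
The tree is known on $V_0=\cR$, and the measurements fill at most $Nb\le Q$ words. They are collected by Step 3 and broadcast by the leader.

It remains to count blocks. Step 1 uses $O(q)$ blocks. For each of the $\ell+1$ levels, discovery uses $O(q^2)$ blocks and assignment uses $O(\ell^2)$. Step 5 uses $O(\ell)$. The epoch therefore lasts $O(q^3H)=O(M\ell^7)$ samples. This proves Theorem~\ref{upper}.\hfill$\square$

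\section{Proofs of the Lower Bounds}

\begin{proof}[Proof of Theorem \ref{lower}]
Let the first $\lceil\log_2N\rceil$ bits of $y_j$ encode $j$. Let the remaining bits, at least $b/2$ per node, be independent and uniform. The multiset of measurements then determines each $y_j$.

Choose $j$ and $i$ such that the least path delay from $j$ to $i$ is $D$. If $T\le D$, the observations of $i$ are independent of $y_j$, so $i$ errs with probability at least $1/2$. Hence $T>D$.

Now let $I$ be the mutual information between the measurements of the other nodes and $r_i[0],\dots,r_i[T-1]$, given $y_i$ and the private randomness of $i$. Fano's inequality gives $I\ge(N-1)b/3-1$. The noise $w_i[t]$ is independent of the data, of the past, and of the signal part of $r_i[t]$. The chain rule and the Gaussian entropy bound therefore give $I\le\sum_{t<T}\log_2\E|r_i[t]|^2$. By the Cauchy--Schwarz inequality and the power constraint, the average of $\E|r_i[t]|^2$ over $t<T$ is at most $1+N^2a_{\max}^2P$. Concavity of the logarithm completes the proof.
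\end{proof}

\begin{proof}[Proof of Theorem \ref{linear}]
Represent sequences as polynomials in the unit delay $z$, modulo $z^T$. Write $\|\cdot\|$ for the Euclidean norm of the coefficients, so that $\|fg\|\le\sqrt T\,\|f\|\,\|g\|$. With $\mathbf A=(a_{ij})$ and $\mathbf F=\operatorname{diag}(f_i)$, the protocol reads
\[
\mathbf x=\mathbf F(z\mathbf A\mathbf x+\mathbf w)+\mathbf u .
\]
The response of $\mathbf x$ to the noise is $\mathbf G=\sum_{n\ge0}z^n(\mathbf F\mathbf A)^n\mathbf F$.

We use the diagonal similarity familiar from non-Hermitian chains \cite{HN}. With $\mathbf E=\operatorname{diag}(\varrho^{-i})$ we have $\mathbf A=\mathbf E\mathbf A^T\mathbf E^{-1}$. The matrices $\mathbf E$ and $\mathbf F$ commute, so $\mathbf G=\mathbf E\mathbf G^T\mathbf E^{-1}$. That is, $G_{ij}=\varrho^{j-i}G_{ji}$. The noise of node $i$ contributes $\|G_{ji}\|^2$ to $\E|x_j[T-1]|^2$, which is at most $PT$. Therefore
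\begin{equation}\label{gauge}
\|G_{ij}\|\le\varrho^{\,j-i}\sqrt{PT}.
\end{equation}

Run the protocol on the two measurement vectors with the same noise, and let $\delta_i$ be the difference between the two signals of node $i$. It is deterministic, and $\|\delta_i\|\le2\sqrt{PT}$. For $i\ge2$ it satisfies $\delta_i=zf_i\,(\mathbf A\boldsymbol\delta)_i$. Put
\[
\tilde{\boldsymbol\delta}=(0,\delta_2,\dots,\delta_N)^T,\qquad \mathbf v=(-\varrho z\delta_2,\ z\delta_1,\ 0,\dots,0)^T .
\]
Checking each row gives $\tilde{\boldsymbol\delta}=\mathbf F(z\mathbf A\tilde{\boldsymbol\delta}+\mathbf v)$, so $\tilde{\boldsymbol\delta}=\mathbf G\mathbf v$. By (\ref{gauge}),
\begin{equation}\label{decay}
\|\delta_i\|\le4PT^{3/2}\varrho^{\,2-i},\qquad i\ge2 .
\end{equation}

Changing the measurement changes $r_N$ by $z\delta_{N-1}$. The same change is obtained by keeping the measurement and adding to the noise the vector
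\[
\mathbf s=(0,\dots,0,\ -\varrho z\delta_N,\ z\delta_{N-1})^T .
\]
Indeed, checking each row gives $\mathbf G\mathbf s=(0,\dots,0,\delta_N)^T$. Thus $x_{N-1}$ is unchanged, and $r_N$ changes by $s_N=z\delta_{N-1}$. The relative entropy between the two laws of $r_N$ is consequently at most that of the Gaussian shift $\mathbf s$, namely $\sum_i\|s_i\|^2$. By (\ref{decay}), this is at most $32P^2T^3\varrho^{2(3-N)}$. Pinsker's inequality gives the stated bound. A test with both error probabilities at most $1/3$ requires total variation distance at least $1/3$.
\end{proof}

\section{Examples and Conclusions}

\noindent\textbf{Example 1: Echoes versus collisions.}
Take unit delays, bounded gains, the forward links $i\to i+1$, and all the backward links $j\to i$ with $j>i$. Suppose that nodes forward one measurement per packet and discard packets that collide. A packet crosses $i\to i+1$ only if no node $j>i+1$ transmits, so at most two forward links succeed in a slot. The link $i\to i+1$ must carry $i$ measurements. At least $N(N-1)/4$ slots are therefore needed, even with central scheduling. On the same network, Theorem~\ref{upper} needs $O(Nb\log^7(Nb))$ samples.\smallskip

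\noindent\textbf{Example 2: A slightly nonreciprocal line.}
On the line of Theorem~\ref{linear}, with $b=1$ and any fixed $\varrho>1$, every LTI protocol needs time exponential in $N$ to let all nodes count the sensors that report a detection. Theorem~\ref{upper} does so in $O(N\log^7N)$ samples.\smallskip

In conclusion, under \textbf{a1}--\textbf{a3}, the connectivity condition of \cite{SBP} suffices for every node to act as a fusion center for the root component, in nearly linear time, despite noise and unknown gains, phases and delays.

The result has limits. The constants and the exponent $7$ are far from practical values. Unless they are given a bound on $M_0$, the nodes do not know when their output has become final. Theorem~\ref{lower} concerns the complete decision, and a particular statistic may be cheaper on a particular network. Time-varying gains, multipath, and interference from below the hearing threshold are not covered.

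\end{document}
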